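# Gradient COBRA without Convexity: Counting the Local Minima of the Cross-Validation Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient COBRA combines $M$ regression estimators by Gaussian kernel smoothing in the space of their predictions. Its bandwidth is tuned by gradient descent on a cross-validation error that looks convex in experiments. We ask how many local minima this error can have. For $\ell$ observations and a range of bandwidths of logarithmic length $L$, the worst-case number of local minima of depth $\varepsilon$ has order
$$L\,\min\{\log\ell,\ M+\log(1/\varepsilon)\}\,\log(1/\varepsilon).$$
The upper bound holds for every distribution with bounded responses. The matching lower bound holds for small $\varepsilon\ge1/\ell$, with independent observations, in every dimension and for every number of folds. An interpolation algorithm finds the global minimum to accuracy $\varepsilon$ with the same number of evaluations. For leave-one-out cross-validation, no deterministic method using finite-precision values and gradients improves on this order.

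*Keywords:* Consensual aggregation, cross-validation, Gaussian kernel, global optimization.

*2010 Mathematics Subject Classification:* 62G08, 41A10, 90C26.

## 1 Introduction

Consensual aggregation predicts at a query point by averaging the responses of the observations on which several basic estimators make similar predictions. The idea is due to Mojirsheibani (1999) in classification and to Biau et al. (2016) in regression. Guedj and Srinivasa Desikan (2020) and Has (2023) replaced the original 0–1 weights by kernel weights. In Has's method, Gradient COBRA, the cross-validation error is differentiable in the bandwidth and is minimized by gradient descent. The justification is empirical: the simulated curves usually look convex.

Cross-validation errors are known to have spurious local minima in other problems. Hall and Marron (1991) studied them in density estimation, and Stephenson et al. (2021) showed that the leave-one-out error of ridge regression need not be quasiconvex. For kernel regression, we know of no sharp bound on their number.

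Certified tuning has mostly been studied for convex penalized problems. There, discretizing the solution path takes a number of points polynomial in $1/\varepsilon$, typically $\varepsilon^{-1/2}$ (Giesen et al., 2012; Ndiaye et al., 2019). Dong et al. (2025) obtain faster approximation when the path is assumed analytic. The Gradient COBRA error is always real analytic, but this says nothing quantitative until its complex singularities are located, and these depend on the data.

In this paper, we determine the worst-case number of local minima of a given small depth, up to an absolute constant. The answer shows the role of the number $M$ of basic estimators. For fixed $M$, the number of local minima of depth $\varepsilon$ per unit of log-bandwidth has order $\log^2(1/\varepsilon)$, however large the sample. Once $M$ exceeds $\log(1/\varepsilon)$, it grows linearly in $M$, until it saturates at $M\asymp\log\ell$. The same quantity gives the cost of global minimization.

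Several tools are borrowed. Approximating a partition function inside a zero-free region is the method of Barvinok (2016). Counting deep oscillations by polynomial approximation appears in Buhovsky et al. (2022). Our geometric lemma combines the cones of Stone (1977) with a covering argument as in Devroye and Krzyżak (1989). Aldaz (2018) uses spherical codes around an atom as extremal examples for averaging operators. The adversary argument for Theorem 2 is standard in information-based complexity (Traub et al., 1988).

Section 2 gives the notation and the bounds on local minima. Section 3 presents the algorithm and its optimality. Section 4 describes the extremal examples, Section 5 concludes, and Section 6 contains the proofs.

## 2 The cross-validation error of the combined estimator

### 2.1 Notation

The basic estimators $\mathbf r=(r_1,\dots,r_M)$ are built on a separate sample and regarded as fixed. The aggregation sample consists of $\ell\ge3$ iid pairs $(X_i,Y_i)$ with $|Y_i|\le1$. Put $Z_i=\mathbf r(X_i)$. The law of $(Z,Y)$ on $\mathbb R^M\times[-1,1]$ is arbitrary.

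Fix a partition of $\{1,\dots,\ell\}$ into $\kappa\ge2$ folds, each of size at most $(\ell+1)/2$. Leave-one-out is the case $\kappa=\ell$. We use the following notation:

- $T_j$ is the set of indices outside the fold of $j$.
- $d_{ji}=\|Z_j-Z_i\|^2$, with the Euclidean norm.
- $\beta=e^u=1/(2h^2)$, where $h$ is the bandwidth.
- $I$ is a compact interval of values of $u$, of length $L\ge1$.
- $c$ and $C$ are positive absolute constants that may change from line to line.

The held-out predictions and the cross-validation error are
$$g_j(u)=\frac{\sum_{i\in T_j}Y_i\exp(-e^ud_{ji})}{\sum_{i\in T_j}\exp(-e^ud_{ji})},\qquad \varphi(u)=\frac1\ell\sum_{j=1}^{\ell}\big(Y_j-g_j(u)\big)^2 .$$
Up to normalization and a change of variable, $\varphi$ is the objective of Has (2023, Section 3). Rescaling the predictions translates $\varphi$, so the position of $I$ is immaterial.

The *number of local minima of depth $\varepsilon$*, written $N_\varepsilon$, is the largest $N$ for which there are points $u_0<u_1<\dots<u_{2N}$ in $I$ with
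$$\varphi(u_{2i-1})\le\min\{\varphi(u_{2i-2}),\varphi(u_{2i})\}-\varepsilon,\qquad i=1,\dots,N. \tag{1}$$
Each interval $(u_{2i-2},u_{2i})$ then contains a local minimum from which one must climb by at least $\varepsilon$ to leave the interval. This count does not depend on how the bandwidth is parametrized. Finally, put
$$t=\log(1/\varepsilon),\qquad \Lambda=\min\{\log\ell,\ M+t\}.$$

### 2.2 Theoretical results

As $u\to+\infty$, the combined estimator becomes the nearest-neighbor rule. Our first observation is that this rule can attract the gradient flow even in regular models.

**Proposition 1.** *Suppose that $Z$ has a compactly supported density and that $Y=g(Z)+\zeta$, where $g$ is continuous and $\zeta$ is atomless and independent of $Z$. Then, as $\ell\to\infty$,*
$$\mathbb P\big(\varphi'(u)<0\text{ for all sufficiently large }u\big)\to\tfrac13 .$$

The next proposition is our substitute for convexity. It requires no density, no smoothness and no bound on the predictions.

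**Proposition 2.** *Let $0<\varepsilon\le1/100$ and $L\le1/\varepsilon$. Split $I$ into $\lceil200L\Lambda\rceil$ equal pieces and let $q=\lceil3t\rceil$. With probability at least $1-\varepsilon$, on every piece $\varphi$ is uniformly within $5\varepsilon^3$ of a polynomial of degree at most $q$.*

*For leave-one-out, this holds for every data set. If $\Lambda$ is replaced by $\log\ell$, it holds for every data set, every choice of folds and every $L\ge1$.*

Our lower bounds concern the range
$$1/\ell\le\varepsilon\le(2L\Lambda)^{-C_0}, \tag{2}$$
where $C_0$ is a sufficiently large absolute constant. The main result is the following.

**Theorem 1.**

*(i) Whenever the conclusion of Proposition 2 holds,*
$$N_\varepsilon\le C\,L\Lambda\log(1/\varepsilon).$$

*(ii) Assume (2). For every $M\ge1$ and every choice of folds, there is a law of $(Z,Y)$ under which, with probability at least $1-\varepsilon^c$,*
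$$N_\varepsilon\ge c\,L\Lambda\log(1/\varepsilon).$$

Under (2) there are therefore three regimes.

| Number of basic estimators | Worst-case order of $N_\varepsilon$ |
|---|---|
| $M\le\log(1/\varepsilon)$ | $L\log^2(1/\varepsilon)$ |
| $\log(1/\varepsilon)\le M\le\log\ell$ | $LM\log(1/\varepsilon)$ |
| $M\ge\log\ell$ | $L\log\ell\,\log(1/\varepsilon)$ |

A natural choice is $\varepsilon=1/\ell$, with bandwidths between two fixed powers of $\ell$. The order is then $\log^3\ell$ for every $M$.

The law in (ii) is finitely supported and depends on $\ell$, $\varepsilon$ and $I$. Its local minima are not produced by validation noise: the proof shows that the expected error $\mathbb E\varphi$ satisfies the same lower bound.

## 3 Bandwidth estimation using interpolation

A grid search that returns its best grid point needs a mesh of order $\sqrt\varepsilon$ even near a single nondegenerate minimum. Proposition 2 allows us to interpolate between far fewer points.

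> **Algorithm 1: global minimization of $\varphi$.**
>
> 1. Split $I$ into $\lceil200L\Lambda\rceil$ equal pieces and set $q=\lceil3\log(1/\varepsilon)\rceil$.
> 2. On each piece, evaluate $\varphi$ at the $q+1$ Chebyshev points and form the interpolating polynomial.
> 3. Return a point $\hat u$ that minimizes the resulting piecewise polynomial to within $\varepsilon/2$.

Only step 2 uses the data. Its evaluation points are fixed in advance, so the evaluations can run in parallel.

To compare with gradient methods, let a *query* at $u\in I$ return $\varphi(u)$ and $\varphi'(u)$, each with an arbitrary error of size at most $\varepsilon^3$. Call $\hat u\in I$ an *$\varepsilon$-minimizer* if $\varphi(\hat u)\le\min_I\varphi+\varepsilon$.

**Theorem 2.**

*(i) Algorithm 1 makes at most $CL\Lambda\log(1/\varepsilon)$ queries. It returns an $\varepsilon$-minimizer whenever the conclusion of Proposition 2 holds.*

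*(ii) Assume (2) and consider leave-one-out. Suppose that a deterministic, possibly adaptive, algorithm accesses the data only through queries and returns an $\varepsilon$-minimizer for every data set. Then it makes at least $cL\Lambda\log(1/\varepsilon)$ queries in the worst case.*

**Remark 1.** The upper bounds with $\log\ell$ in place of $\Lambda$ use no property of the numbers $d_{ji}$. They therefore also cover the kernel $\exp(-\|z\|^4)$, the other kernel tuned by gradient descent in Has (2023).

**Remark 2.** No prior knowledge of $I$ is needed for data of finite precision. Let $H_j(\beta)=\sum_{i\in T_j}e^{-\beta(d_{ji}-d_j)}$, where $d_j=\min_{i\in T_j}d_{ji}$. Differentiation gives $|dg_j/d\beta|\le-2(\log H_j)'$, and hence
$$|d\varphi/d\beta|\le-\frac8\ell\sum_j(\log H_j)' .$$
Suppose that the predictions lie in $[0,1]^M$ and have $b$ binary digits. Then $\varphi$ varies by at most $\varepsilon$ on each of the ranges $\beta\le\varepsilon/(8M)$ and $\beta\ge4^b\log(8\ell/\varepsilon)$. An interval with $L=O(b+\log(M/\varepsilon)+\log\log\ell)$ thus suffices to minimize over all bandwidths to within $2\varepsilon$.

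## 4 Extremal examples

Both lower bounds use isolated observations whose held-out predictions switch abruptly as $u$ increases.

For every integer $1\le J\le\lceil e^{(M-1)/8}\rceil$, there are unit vectors $v_1,\dots,v_J\in\mathbb R^M$ with mutual distances greater than $1$ and a common first coordinate $-\alpha<0$. For $M=1$, take $v_1=-1$. For $M\ge2$, Hoeffding's inequality shows that at most a fraction $e^{-(M-1)/8}$ of $\{\pm1\}^{M-1}$ has normalized inner product at least $1/2$ with a given sign vector. Greedy selection gives $J$ unit vectors $v_i'\in\mathbb R^{M-1}$ at mutual distances greater than $1$. Take $v_i=(-\alpha,\sqrt{1-\alpha^2}\,v_i')$ with $\alpha$ small.

Let $R$ be large and $0<a\le1$. A *block* with origin $o$, gap $d>0$ and label $y$ consists of the following sites:

- a *near site* $o$, with response $a$;
- a *far site* $o+\tau e_1$, with response $0$, where $\tau>0$ solves $\tau^2+2R\alpha\tau=d$;
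- $J$ *probe sites* $o+Rv_i$, with response $y$.

The squared distances from a probe site to the near and far sites are $R^2$ and $R^2+d$. We use many blocks and one further site, the *reservoir*, with response $0$. The origins and the reservoir are at mutual distances at least $4R$. An observation at a probe site is called a *probe*.

Fix an assignment of the observations to sites and let $R\to\infty$. Then $\tau\to0$, and the following limits hold in $C^1(I)$.

**(a)** Let $j$ be a probe. Suppose that $T_j$ has no point at the site of $j$, and has $N_0\ge1$ points at the near site and $N_1$ at the far site of its block. Then
$$g_j(u)\to\frac{a}{1+(N_1/N_0)\exp(-e^ud)}.$$

**(b)** If $j$ is at a probe site or the reservoir, and $T_j$ has a point at that site, then $g_j\to Y_j$.

**(c)** If $j$ is at a near or far site, and $T_j$ has a point at one of these two sites of its block, then $g_j$ tends to a constant.

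Indeed, $d_{ji}-d_j\to\infty$ for every point not mentioned. Its weight and the derivative of its weight therefore vanish uniformly on $I$.

The switch in (a) takes place over a length of about $1/\log(N_1/N_0)$. A sharper switch requires more far points, which dilutes the contribution of the probes to $\varphi$. A dilution by a power of $\varepsilon$ is affordable, and the $J$ probes compensate for a further factor exponential in $M$. This is where $M+\log(1/\varepsilon)$ comes from.

## 5 Conclusion

The Gradient COBRA objective can have many local minima, but their number on a given interval grows only polylogarithmically in the inverse depth. Global tuning is possible at the same polylogarithmic cost, without any convexity.

The results give orders of magnitude, and the constants are large. We have not determined the number of local minima of arbitrarily small depth. We have also not extended Theorem 2(ii) to randomized algorithms or to queries of infinite precision.

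## 6 Proofs

We begin with three lemmas. For $i\in T_j$, put
$$\xi_{ji}=e^u(d_{ji}-d_j)\ge0,\qquad Q_j(u)=\frac{\sum_{i\in T_j}e^{-\xi_{ji}/2}}{\sum_{i\in T_j}e^{-\xi_{ji}}},$$
where $d_j=\min_{i\in T_j}d_{ji}$. The denominator is at least $1$, so $Q_j(u)\le\ell$.

**Lemma 1.** *If $\lambda\ge1$ and $Q_j(u)\le e^\lambda$, then $g_j$ is holomorphic and bounded by $2$ on the complex disc $|v-u|\le1/(10\lambda)$.*

*Proof.* Let $W_i$ be the probability weights proportional to $e^{-\xi_{ji}}$, and let $s=e^{v-u}-1$. Then $|s|\le1/(8\lambda)$ and
$$g_j(v)=\frac{\sum_iW_iY_ie^{-s\xi_{ji}}}{\sum_iW_ie^{-s\xi_{ji}}}.$$
Since $\sum_iW_ie^{\xi_{ji}/2}=Q_j(u)$, Jensen's inequality gives
$$\sum_iW_ie^{|s|\xi_{ji}}\le Q_j(u)^{2|s|}\le e^{1/4}<4/3 .$$
The numerator therefore has modulus at most $4/3$. By $|e^z-1|\le e^{|z|}-1$, the denominator is within $1/3$ of $1$. ∎

**Lemma 2.** *For every $u$, one has $\mathbb E\big[\ell^{-1}\sum_jQ_j(u)\big]\le e^{6M}$. For leave-one-out, the bound holds for every data set without the expectation.*

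*Proof.* By exchangeability, we may fix the data and permute the fold assignment uniformly at random. For leave-one-out, this changes nothing. The bound on the fold sizes gives
$$\mathbb P(B\cap T_j=\emptyset)\le2^{-|B|}\qquad\text{whenever }j\notin B. \tag{3}$$
For $z\in[0,1]$, expand $z^{|B\cap T_j|}=\prod_{i\in B}\big(z+(1-z)\mathbf 1_{\{i\notin T_j\}}\big)$. By (3), its expectation is at most $((1+z)/2)^{|B|}$. Integrating over $z$ yields
$$\mathbb E\frac1{1+|B\cap T_j|}\le\frac2{1+|B|}. \tag{4}$$

Rescale so that $u=0$, and partition $\mathbb R^M$ into unit cubes $D$. For every $z\in\mathbb R^M$,
$$\sum_D\sup_{x\in D}e^{-\|x-z\|^2/4}\le\Big(1+2\sum_{k\ge0}e^{-k^2/4}\Big)^M\le7^M. \tag{5}$$
Let $n_j$ be the number of observations in the cube of $Z_j$, and let $m_j$ be the number of these that belong to $T_j$.

*Points with $m_j\ge1$.* Squared distances within a cube are at most $M$, so
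$$Q_j\le\frac{\sum_{i\in T_j}e^{-d_{ji}/2}}{\sum_{i\in T_j}e^{-d_{ji}}}\le\frac{e^M}{m_j}\sum_{i=1}^\ell e^{-d_{ji}/2}.$$
By (4), $\mathbb E[\mathbf 1_{\{m_j\ge1\}}/m_j]\le4/n_j$. For each $i$, sum over $j$ cube by cube and apply (5). This gives
$$\mathbb E\sum_jQ_j\mathbf 1_{\{m_j\ge1\}}\le4(7e)^M\ell .$$

*Points with $m_j=0$.* Here we use $Q_j\le\sum_{i\in T_j}e^{-\xi_{ji}/2}$. Fix $i$ and move the origin to $Z_i$. Points with $Z_j=0$ contribute nothing to this term, because $i\in T_j$ would force $m_j\ge1$.

A $1/3$-net of the unit sphere partitions $\mathbb R^M\setminus\{0\}$ into at most $7^M$ cones, within which all angles have cosine at least $3/4$. For $x,x'$ in one cone with $\|x'\|\le\|x\|$,
$$\|x-x'\|^2\le\|x\|^2-\|x'\|^2/2. \tag{6}$$

Fix a cone. From each cube containing observations of this cone, choose one such observation of least norm as a representative. Number these cubes so that the norms of the representatives satisfy $\rho_1\le\rho_2\le\cdots$, and put $\rho_0=0$.

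Let $Z_j$ lie in the cone and in cube $k$. Let $k'$ be the largest index below $k$ whose representative belongs to $T_j$, with $k'=0$ if there is none. If $i\in T_j$, then (6) gives $\xi_{ji}\ge\rho_{k'}^2/2$. By (3),
$$\mathbb P(m_j=0,\ k'=r)\le2^{-(n_j-1)}\,2^{-(k-r-1)}\qquad(0\le r<k).$$
Since $n2^{1-n}\le1$ for all integers $n\ge1$, summing over the observations in the cone gives
$$\mathbb E\sum_j\mathbf 1_{\{m_j=0,\ i\in T_j\}}e^{-\xi_{ji}/2}\le\sum_{k\ge1}\sum_{r<k}2^{-(k-r-1)}e^{-\rho_r^2/4}\le2(1+7^M),$$
where the last step uses (5). Sum over the cones and over $i$. The two cases together contribute at most
$$\big[4(7e)^M+2\cdot7^M(1+7^M)\big]\ell\le8\cdot49^M\ell\le e^{6M}\ell.\qquad∎$$

**Lemma 3.** *Let $p\ge1$, $m=3p$ and $\theta_k=1+k/m$ for $1\le k\le m$. Let $P$ be a real polynomial of degree at most $p$ with $\max_{[1,2]}|P|=1$, and put*
$$F(x)=\frac{x^pP(x)}{\prod_{k=1}^m(1+\theta_kx)}.$$

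1. *One has $F(x)=\sum_kc_k/(1+\theta_kx)$ with $|c_k|\le e^{10p}$.*
2. *On $[1,2]$, $F$ has the sign of $P$ and $|F|\ge e^{-5p}|P|$.*
3. *For $x>0$, both $|F(x)|$ and $|xF'(x)|$ are at most $e^{p(4-|\log x|)}$.*

*Proof.* Bernstein's inequality states that a polynomial of degree at most $p$ bounded by $1$ on $[-1,1]$ has modulus at most $|w|^p$ at $z=(w+w^{-1})/2$, for $|w|\ge1$. As $|w|\le2|z|+1$, taking $z=2x-3$ gives $|P(x)|\le(7+4|x|)^p$ for all complex $x$.

The partial fraction coefficients are
$$c_k=\frac{(-1/\theta_k)^pP(-1/\theta_k)}{\prod_{r\ne k}(1-\theta_r/\theta_k)}.$$
The denominator has modulus at least
$$\frac{(k-1)!\,(m-k)!}{(2m)^{m-1}}\ge\frac{(m-1)!}{(4m)^{m-1}}\ge(4e)^{-m}.$$
Hence $|c_k|\le11^p(4e)^{3p}\le e^{10p}$, which is part 1. Part 2 follows from $1+\theta_kx\le5$ on $[1,2]$ and $5^3<e^5$.

If $\operatorname{Re}x\ge0$, then $|1+\theta_kx|\ge(1+|x|)/\sqrt2$, so
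$$|F(x)|\le\Big(\frac{7\cdot2^{3/2}|x|}{(1+|x|)^2}\Big)^p\le e^{p(3-|\log|x||)}.$$
Part 3 follows from this bound and Cauchy's estimate for $z\mapsto F(e^z)$ on the disc of radius $1$ about $\log x$. ∎

### Proof of Proposition 1

The squared distances of distinct unordered pairs are linearly independent polynomials in $Z_1,\dots,Z_\ell$. Almost surely, therefore, the differences $d_{ji}-d_{ji'}$, indexed by ordered triples of distinct indices, are nonzero and distinct.

Let $j'$ and $j''$ be the first and second nearest neighbors of $j$ in $T_j$. Choose the unique $j$ that minimizes $\gamma=d_{jj''}-d_{jj'}$. The error $\varphi$ is a function of the finitely many variables $e^{-\beta(d_{ki}-d_k)}$ with $i\in T_k$ and $d_{ki}>d_k$, and it is analytic near the origin in these variables. The one that decays most slowly is $e^{-\beta\gamma}$. Thus, as $\beta\to\infty$,
$$\ell\,\frac{d\varphi}{d\beta}=2\gamma(Y_j-Y_{j'})(Y_{j''}-Y_{j'})e^{-\beta\gamma}+o(e^{-\beta\gamma}).$$
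Almost surely, the derivative is eventually negative exactly when $Y_{j'}$ is the median of the three responses.

Cover the support of $Z$ by finitely many small balls of positive mass. With probability tending to $1$, every $T_k$ has two points in each ball. So the diameter of the selected triple tends to $0$ in probability, as do the differences between its values of $g$. The triple is selected using the $Z_i$ alone, so its three noise variables are iid and atomless. Each is the median with probability $1/3$. ∎

### Proof of Proposition 2

Let $u$ be the center of a piece. Call $j$ *bad* for this piece if $Q_j(u)>e^{10\Lambda}$. If $\Lambda=\log\ell$, there are no bad indices.

Otherwise $\Lambda=M+t$. By Lemma 2 and Markov's inequality, the probability that some piece has more than $\varepsilon^3\ell$ bad indices is at most
$$201L\Lambda\,e^{6M-10\Lambda}\varepsilon^{-3}\le201(M+t)e^{-4M}\varepsilon^6\le\varepsilon .$$
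For leave-one-out, the fraction of bad indices is always at most $e^{6M-10\Lambda}\le\varepsilon^3$.

Suppose that no piece has more than $\varepsilon^3\ell$ bad indices. On a given piece, they contribute at most $4\varepsilon^3$ to $\varphi$. By Lemma 1, the remaining contribution is holomorphic and bounded by $9$ on the disc of radius $1/(100\Lambda)$ about the center. The half-length of the piece is at most a quarter of this radius. The Taylor polynomial of degree $q$ therefore has error at most $9\sum_{k>q}4^{-k}\le\varepsilon^3$. ∎

### Proof of Theorem 1

**Part (i).** Take points satisfying (1). The intervals $(u_{2i-2},u_{2i})$ are disjoint, so fewer than $\lceil200L\Lambda\rceil$ of them contain a boundary between pieces.

Each of the others lies in one piece. Since $10\varepsilon^3<\varepsilon$, the polynomial of that piece is smaller at $u_{2i-1}$ than at both endpoints. It is thus nonconstant and has a critical point in the interval. This happens at most $q-1$ times per piece, so $N_\varepsilon\le q\lceil200L\Lambda\rceil$.

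**Part (ii).** *Parameters.* Set
$$p=\lfloor t/200\rfloor,\qquad m=3p,\qquad a=e^{-20p},\qquad A=a^{-2}.$$
Let $n$ be the least multiple of $m$ that is at least $e^{\Lambda/200}$, and let $\lambda=\log n$. Put
$$J=\min\{n,\lceil e^{(M-1)/8}\rceil\},\quad S=\Big\lfloor\frac{L\lambda}{4000}\Big\rfloor,\quad G=\Big\lfloor\frac{\ell}{8AnSm}\Big\rfloor,\quad\mu=\frac{GJ}{A\ell}.$$

By (2), $t\le\Lambda\le\log\ell$. Taking $C_0$ large makes $p$ as large as needed and gives $L\Lambda\le e^p$. It follows that $n\le2e^{\Lambda/200}$ and
$$4000\le\lambda\le e^p,\qquad S\ge cL\Lambda,\qquad Sm\le e^{2p},\qquad n/J\le e^{2p}.$$
The last inequality uses $\Lambda\le M+t$. Also $\ell\ge1/\varepsilon\ge e^{200p}$, so $8AnSm\le16e^{42p}\ell^{1/200}\le\ell$. Therefore $G\ge1$ and
$$\mu\ge\frac{J}{16A^2nSm}\ge e^{-85p},\qquad \ell\mu\ge A. \tag{7}$$

*Localized oscillations.* Choose disjoint open intervals $I_1,\dots,I_S\subset I$ of length $4000/\lambda$, with centers $\bar u_s$. Define
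$$\Delta_s=\lambda e^{-\bar u_s},\qquad x_s(u)=n\exp(-e^u\Delta_s),\qquad w_{sk}(u)=\frac1{1+\theta_kx_s(u)}.$$
Then $\log x_s(u)=\lambda(1-e^{u-\bar u_s})$, whose derivative is $\log x_s(u)-\lambda$. Outside $I_s$ we have $|\log x_s|\ge1000$. Inside $I_s$, the decreasing function $x_s$ takes every value in $[1,2]$. For any $F$ as in Lemma 3, part 3 of that lemma gives
$$\max\Big\{|F(x_s(u))|,\ \Big|\frac d{du}F(x_s(u))\Big|\Big\}\le2\lambda e^{-996p}\le\varepsilon^4\qquad(u\notin I_s). \tag{8}$$

Take $P$ to be the Chebyshev polynomial of degree $p$ on $[1,2]$, and put $y_k=e^{-11p}c_k$, so that $|y_k|\le1/2$. Let
$$\Psi(u)=2a\mu\sum_{s,k}y_kw_{sk}(u)=2a\mu e^{-11p}\sum_sF(x_s(u)).$$
By part 2 of Lemma 3 and (8), each $I_s$ contains $p+1$ points at which $\Psi$ alternates in sign and
$$|\Psi|\ge a\mu e^{-16p}\ge e^{-121p}\ge4\varepsilon. \tag{9}$$

*The distribution.* For each type $(s,k)$, take $G$ blocks with gap $\Delta_s$ and label $y_k$. Give probability $A/\ell$ to each near site, $An\theta_k/\ell$ to each far site and $1/(A\ell)$ to each probe site. A block has mass at most $4An/\ell$, so the blocks have total mass at most $1/2$. The reservoir receives the rest. The probe sites of each type have total mass $\mu$.

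Call $j$ *exceptional* if $T_j$ has no point at the near site of the block of $j$, or no point at the reservoir when $j$ lies there. Since $|T_j|\ge\ell/3$, this has probability at most $e^{-A/3}$. Every other index falls under (a), (b) or (c) of Section 4. There are finitely many assignments of observations to sites. We can therefore fix $R$ so large that, for all of them, using these limits changes $\varphi$ by at most $\varepsilon^2$ on $I$.

*Sampling error.* For a probe $j$ in case (a), write the limit of $g_j$ as $a\hat w_j$. For all other probes put $\hat w_j=0$. There is then a random number $\varphi_*\in[0,4]$, independent of $u$, such that on $I$
$$\Big|\varphi-\varphi_*+\frac{2a}\ell\sum_{j\text{ probe}}Y_j\hat w_j\Big|\le a^2\frac{\#\text{probes}}\ell+4\frac{\#\text{exceptional}}\ell+\varepsilon^2. \tag{10}$$

Condition on $j$ being at a given probe site of type $(s,k)$. The counts $N_0$ and $N_1$ are binomial, with means at least $A/3$ and $\mathbb EN_1/\mathbb EN_0=n\theta_k$. Put $\alpha_i=N_i/\mathbb EN_i$ and $\delta=|\alpha_0-1|+|\alpha_1-1|$. In case (a), writing $w=w_{sk}$,
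$$\hat w_j-w=\frac{w(1-w)(\alpha_0-\alpha_1)}{\alpha_0w+\alpha_1(1-w)}.$$
Hence $|\hat w_j-w|\le2\delta$ when $\delta\le1/2$. The same bound is trivial when $\delta>1/2$, which includes the case $N_0=0$. The probability that $T_j$ has a point at the site of $j$ is at most $1/A$. Consequently
$$\mathbb E\sup_I|\hat w_j-w_{sk}|\le4\sqrt{3/A}+1/A\le8a .$$

The proportion of observations that are probes of a given type has mean $\mu$. By (7), its mean absolute deviation is at most $\sqrt{\mu/\ell}\le a\mu$. Combining these estimates with (10) gives
$$\mathbb E\sup_I|\varphi-\varphi_*+\Psi|\le19Sm\mu a^2+4e^{-A/3}+\varepsilon^2\le20a\mu e^{-18p}. \tag{11}$$

By Markov's inequality, the supremum is at most $\frac12a\mu e^{-16p}$ with probability at least $1-40e^{-2p}\ge1-\varepsilon^c$. On this event, $\varphi-\varphi_*$ has modulus at least $\varepsilon$ at the points of (9), and changes sign at least $Sp$ times along them. Therefore
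$$N_\varepsilon\ge(Sp-2)/2\ge cL\Lambda t .$$
By (11), the same argument applies to $\mathbb E\varphi-\mathbb E\varphi_*$. ∎

### Proof of Theorem 2

**Part (i).** There are at most $(q+1)\lceil200L\Lambda\rceil$ queries. Interpolation at $q+1$ Chebyshev points has norm at most $1+\frac2\pi\log(q+1)\le q$ in the supremum norm (Trefethen, 2013, Theorem 15.2). Each computed interpolant therefore differs from $\varphi$ on its piece by at most
$$5(q+1)\varepsilon^3+q\varepsilon^3\le18\varepsilon^2\le\varepsilon/4 .$$
Hence $\hat u$ is an $\varepsilon$-minimizer.

**Part (ii).** Keep the parameters and intervals from the proof of Theorem 1(ii). Given an array $y=(y_{sk})$ with entries in $[-1/2,1/2]$, we construct a data set.

For each type $(s,k)$, take $2G$ blocks with gap $\Delta_s$, of which $G$ have each of the labels
$$y_{sk}^\pm=y_{sk}\pm\sqrt{1/2-y_{sk}^2}\in[-1,1].$$
These two labels have sum $2y_{sk}$ and sum of squares $1$. In each block, put one observation at each probe site, one at the near site and $n\theta_k$ at the far site. The last number is an integer because $m$ divides $n$. This uses at most $\ell/A$ observations, and the rest go to the reservoir.

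Let $\nu=2GJ/\ell$, so that $\mu\le\nu\le1$. By Section 4, as $R\to\infty$ the leave-one-out error converges in $C^1(I)$ to
$$\varphi_y=\varphi_*+\nu\sum_{s,k}\big(a^2w_{sk}^2-2ay_{sk}w_{sk}\big),$$
where the constant $\varphi_*$ does not depend on $y$.

Suppose that the algorithm always makes at most $Sp/2-1$ queries. Answer them according to $\varphi_0$. These answers are admissible for the data set with $y=0$ and $R$ large. Some interval $I_s$ contains at most $p/2$ of the query points and the output $\hat u$ together. Call these points $z_1,\dots,z_r$, and take
$$P(x)=b\prod_{i=1}^r\big(x-x_s(z_i)\big)^2,$$
with $b>0$ chosen so that $\max_{[1,2]}P=1$. Apply Lemma 3. Put $y_{sk}=e^{-11p}c_k$ for this $s$, and set the other entries of $y$ to zero. Then
$$\varphi_y-\varphi_0=-2a\nu e^{-11p}\,F\circ x_s .$$

This difference and its derivative vanish at the points $z_i$. By (8), both are at most $\varepsilon^4$ in modulus outside $I_s$. Choose $R$ so that the actual error $\varphi$ of the data set for $y$ is within $\varepsilon^4$ of $\varphi_y$ in $C^1(I)$. All the answers given are then admissible for this data set too. The algorithm therefore returns the same $\hat u$, and
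$$\varphi(\hat u)\ge\varphi_0(\hat u)-2\varepsilon^4\ge\varphi_*-2\varepsilon^4 .$$

On the other hand, choose $u\in I_s$ with $x_s(u)\in[1,2]$ and $P(x_s(u))=1$. Part 2 of Lemma 3 and (9) give
$$\varphi(u)\le\varphi_*+\nu Sma^2-2a\nu e^{-16p}+\varepsilon^4\le\varphi_*-3\varepsilon .$$
So $\hat u$ is not an $\varepsilon$-minimizer. Since $Sp/2-1\ge cL\Lambda t$, the theorem follows. ∎
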